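# Approximation algorithms for the One-Warehouse Multi-Retailer problem with order capacities at every retailer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the One-Warehouse Multi-Retailer (OWMR) problem, a retailer that stores goods more cheaply than the warehouse is normally supplied by cross-docking. We ask what can be guaranteed when such a retailer receives only a bounded quantity per period. Cross-docking may then lose an unbounded factor, because goods should queue at the warehouse. We give a deterministic polynomial-time 2-approximation for the model in which holding costs are linear and stationary, each retailer has its own stationary capacity and stationary concave procurement cost, and the warehouse is uncapacitated with time-varying fixed costs. The guarantee improves to 1.8, even with time-varying holding rates, if retailers pay fixed ordering costs and each of them is either cross-docked or never cheaper than the warehouse. This covers the Joint Replenishment Problem with item capacities, and it improves the factor 2 known when only the expensive retailers are capacitated. With arbitrary time-varying warehouse holding rates, our relaxation has integrality gap $\Omega(\log\log T)$ over $T$ periods.

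*Key words:* approximation algorithms, multi-echelon inventory problem, capacitated lot-sizing, joint replenishment

---

## 1. Introduction

In the OWMR problem, a warehouse buys a product and ships it to $N$ retailers, whose demands over $T$ periods are known. All demands must be met on time at minimum procurement and holding cost. In the Joint Replenishment Problem (JRP), the warehouse keeps no stock.

Approximation algorithms for the OWMR problem distinguish $W$-retailers, where storage costs at least as much as at the warehouse, from $J$-retailers, where it costs less. Goods for a $J$-retailer should leave the warehouse as soon as they arrive. This makes $J$-retailers the simple case, provided that the goods *can* leave at once. Gayon et al. (2017) obtain a 2-approximation with order capacities at the $W$-retailers, and they note that their argument fails when a $J$-retailer is capacitated. We ask whether the guarantee itself survives.

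A small example shows that the structure of the problem changes. Take one retailer with capacity 1, demand 1 in every period and no costs of its own. The warehouse pays 1 per order and $1/T$ per unit held for one period. Cross-docking costs $T$. A best policy with $k$ warehouse orders costs $k+\Theta(T/k)$ up to an additive constant, so the optimum is $\Theta(\sqrt T)$. The decomposition lower bound of Gayon et al. equals 1. Both the usual class of policies and the usual lower bound are thus off by a factor $\Theta(\sqrt T)$. They miss the queue at the warehouse, whose cost is quadratic in the size of a lot.

**Literature review.** The uncapacitated problems are NP-hard (Arkin et al. 1989). Levi et al. (2006) give a 2-approximation for the JRP. Levi et al. (2008b) reach 1.8 for the OWMR problem, and Bienkowski et al. (2014) reach 1.791 for the JRP. Magnanti and Stratila (2012) give a 4-approximation for the JRP with concave item costs. Gayon et al. (2017) treat truckload costs with their split & uncross algorithm, and Hu et al. (2020) study concave batch costs. In these batch models, any number of batches may be sent in a period.

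For hard capacities, Levi et al. (2008a) and Li (2017) approximate multi-item lot-sizing with a capacity on the joint order and no item ordering costs. The closest result to ours is Theorem 5 of Gayon et al. (2017). It gives a factor 2 with capacities at the $W$-retailers only, stationary linear holding costs, and stationary fixed ordering costs at all locations. We know of no earlier constant guarantee with capacitated $J$-retailers, even for the JRP.

**Contributions of this work.** Theorem 1 shows that the factor 2 survives. Every retailer may have a stationary capacity and a stationary concave procurement cost, and the fixed cost of the uncapacitated warehouse may vary over time. Holding costs are linear. They may be stationary, or may vary as described in §2.

Theorem 2 gives a factor 1.8 when retailers pay fixed ordering costs and each capacitated $J$-retailer is required to be cross-docked. It covers the JRP with item capacities. It also covers the model of Theorem 5 of Gayon et al., whose ratio it improves without needing stationary warehouse costs. Our algorithms solve a linear program, so they are slower than split & uncross.

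Two steps are new. The first is an uncrossing rule that enlarges a warehouse lot only when the result fits in one shipment (Lemma 4). The second is a bound on the queues created by rounding, obtained from Hall's theorem and a convexity argument (Lemma 5).

Several other tools are borrowed. Uncrossing itself is due to Gayon et al. Rounding with a random shift, and taking the better of two rounding rates, come from Levi et al. (2008b). Greedy augmentation comes from facility location (Guha and Khuller 1999, Charikar and Guha 2005). Our layers follow the treatment of fractional parts in constant-capacity lot-sizing (see Pochet and Wolsey 2006).

We define the model in §2, prove the factor 2 in §3 and prove the factor 1.8 in §4. Three proofs are deferred to the appendices.

## 2. Model and notation

The warehouse has index 0. Retailer $i$ has demand $d^i_t\ge0$ in period $t=1,\dots,T$. There is no initial stock, no lead time and no backlog. For a sequence $w$ we write $w(\tau,t]=\sum_{\tau<s\le t}w_s$.

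**Procurement costs and capacities.** The warehouse pays $K^0_t\ge0$ for an order of any size in period $t$. We write $K^0(R)=\sum_{t\in R}K^0_t$. Retailer $i$ can receive a quantity $q\le C^i$ in each period, at cost $p^i(q)$. The function $p^i$ is nondecreasing and concave on $[0,C^i]$, with $p^i(0)=0$. It is a *fixed ordering cost* if $p^i(q)=K^i$ for all $q>0$. Data are rational and $p^i$ can be evaluated in polynomial time.

**Holding costs.** Keeping one unit at location $i$ from period $t$ to $t+1$ costs $h^i_t\ge0$. Each retailer belongs to one of three classes.

- $I_W$: we have $h^i_t\ge h^0_t$ for all $t$.
- $I_J$: the difference $h^0_t-h^i_t=\delta^i>0$ does not depend on $t$.
- $I_X$: the retailer is *cross-docked*, meaning that the warehouse may not hold stock for it. Its rates $h^i_t$ are arbitrary.

With stationary rates, every retailer that is not cross-docked lies in $I_W\cup I_J$. The JRP is the case where all retailers lie in $I_X$. An uncapacitated retailer is modelled by taking its total demand as its capacity. If such a retailer has $h^i_t\le h^0_t$ for all $t$, cross-docking is optimal for it, and we put it in $I_X$.

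**Plans.** Since holding costs are linear, warehouse stock can be earmarked by retailer. Fix a retailer, drop its index, and let $D_t=d(0,t]$. A *plan* $\pi=(P,Q)$ consists of two nondecreasing sequences. Here $P_t$ is the cumulative quantity *released*, that is, bought by the warehouse for this retailer, and $Q_t$ is the cumulative quantity shipped. We require

$$P_0=0,\qquad P_T=D_T,\qquad D_t\le Q_t\le P_t,\qquad Q_t-Q_{t-1}\le C,$$

and $P=Q$ in class $I_X$. The procurement cost is $\mathcal K(\pi)=\sum_t p(Q_t-Q_{t-1})$. The holding cost can be written with nonnegative terms as

$$
\mathcal H(\pi)=\begin{cases}\sum_t h^0_t(P_t-D_t)+\sum_t(h_t-h^0_t)(Q_t-D_t)&\text{in } I_W,\\[2pt] \sum_t h_t(P_t-D_t)+\delta\sum_t(P_t-Q_t)&\text{in } I_J\cup I_X,\end{cases}\tag{1}
$$

where the last sum is absent in $I_X$.

A set $R$ of warehouse ordering periods *supports* a plan if $P$ increases only in periods of $R$. Let $f_i(R)$ be the minimum of $\mathcal K+\mathcal H$ over the plans of retailer $i$ supported by $R$, and let $g_i(R)$ be the minimum of $\mathcal H$ alone. Both are infinite if there is no such plan. The optimal cost is

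$$\mathscr C^*=\min_R\Big\{K^0(R)+\sum_i f_i(R)\Big\}.$$

Given $R$, let $\tau^-$ be its last period at or before $\tau$, or 0 if there is none. Let $\tau^+$ be its first period *strictly* after $\tau$, or $T+1$ if there is none. We put $G_\tau=D_{\tau^+-1}$.

We identify the units of demand with the points $x\in(0,D_T]$. Unit $x$ is *released*, *shipped* and *due* in the first periods in which $P$, $Q$ and $D$, respectively, reach $x$. A *lot* is the set of units released in one period, and a *shipment* is the set of units shipped in one period. Both are intervals.

**Smooth instances.** Every plan has $Q_t\ge\bar D_t:=\max_{u\ge t}\{D_u-C(u-t)\}$. The instance is infeasible if $\bar D_0>0$. Otherwise, replacing $D$ by $\bar D$ leaves the set of plans unchanged and lowers all their costs by the same nonnegative constant. The increments of $\bar D$ lie in $[0,C]$. As in Bitran and Yanasse (1982) and Gayon et al. (2017), we may therefore assume that $d_t\le C$ for all $t$.

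Let $\bar p(q)=\lfloor q/C\rfloor\,p(C)+p(q-C\lfloor q/C\rfloor)$. This function is subadditive. Indeed, it suffices to consider $a,b<C$, and concavity gives $p(a)+p(b)\ge p(m)+p(a+b-m)$ for $m=\min\{C,a+b\}$.

**Lemma 1.** *Let $A$ be nondecreasing, with $A_0=0$, $A\ge D$ and $A_T=D_T$. Put $Q_0=0$ and $Q_t=\min\{A_t,Q_{t-1}+C\}$. Then $D\le Q\le A$ and $\sum_t p(Q_t-Q_{t-1})\le\sum_t\bar p(A_t-A_{t-1})$.*

*Proof.* By induction, $Q_t\ge\min\{D_t,D_{t-1}+C\}=D_t$. Cut the horizon after each period with $Q_t=A_t$. In each part, all shipments but the last have size $C$. The part therefore costs $\bar p$ of its total quantity, and subadditivity gives the bound. □

**Layers.** For $\beta\in(0,C]$, *layer* $\beta$ consists of the units $\beta,\beta+C,\beta+2C,\dots$ in $(0,D_T]$. We call them its *jobs*. They have distinct due dates $t_1<t_2<\cdots$, and $n_\tau$ denotes the number of them due by $\tau$.

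A *schedule* of the layer gives each job $k$ a release period $r_k$ and a shipping period $s_k$. We require $r_k\le s_k\le t_k$, distinct $s_k$, and $r_k=s_k$ in class $I_X$. Every plan induces a schedule of every layer. Conversely, integrating schedules over $\beta$ gives a plan, since each layer ships at most one job per period. Only finitely many distinct layers and schedules occur.

## 3. A 2-approximation algorithm

### 3.1. A lower bound

We let each retailer choose a random plan, and we coordinate the retailers only through the probabilities with which they use each period.

**Lemma 2.** *For given $R$, the values $f_i(R)$ and $g_i(R)$, and plans attaining them, can be computed in polynomial time. One can also compute in polynomial time a vector $y\in[0,1]^T$ and, for each retailer $i$, a random plan $\pi^*_i$ such that:*

1. *$\pi^*_i$ releases goods in period $t$ with probability at most $y_t$;*
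2. *$\mathscr C^{LP}:=K^0(y)+\sum_i\mathscr C_i\le\mathscr C^*$, where $K^0(y)=\sum_tK^0_ty_t$ and $\mathscr C_i=\mathbb E[\mathcal K(\pi_i^*)+\mathcal H(\pi_i^*)]$.*

The proof, in Appendix A, uses a shortest-path network for each retailer. For a fixed retailer we write $\pi^*=(P^*,Q^*)$. In $I_J\cup I_X$ we also put

$$\mathcal E=\mathbb E\sum_th_t(P^*_t-D_t),\qquad \mathcal M=\mathbb E\sum_th_t\min\{C,P^*_t-D_t\},\qquad \mathcal W=\delta\,\mathbb E\sum_t(P^*_t-Q^*_t),$$

with $\mathcal W=0$ in $I_X$. Thus $\mathbb E\,\mathcal H(\pi^*)=\mathcal E+\mathcal W$ and $\mathcal M\le\mathcal E$.

### 3.2. Uncrossing under capacity constraints

The next two lemmas adapt an arbitrary plan $\pi^*$ to an arbitrary set $R$. Neither adds a warehouse order.

**Lemma 3.** *For a retailer in $I_W$ and a set $R$ with $G_0=0$,*

$$f(R)\le2\mathcal K(\pi^*)+\mathcal H(\pi^*)+\sum_\tau h^0_\tau(G_\tau-D_\tau).$$

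*Proof.* Split the shipment of $\pi^*$ in period $s$ into two parts. Units due before $s^+$ get the nominal date $s$, and the others get the nominal date $s^+$. Let $A_t$ be the quantity with nominal date at most $t$, so that $D\le A\le Q^*$. Lemma 1 yields shipments $Q\le Q^*$ of procurement cost at most $2\mathcal K(\pi^*)$.

Put $P_\tau=A_{\tau^+-1}$. A unit counted in $P_\tau$ is either shipped by $\tau$ in $\pi^*$ or due before $\tau^+$. Hence $P_\tau\le\max\{Q^*_\tau,G_\tau\}$. In particular $P_0=0$, so $(P,Q)$ is a plan supported by $R$. Also $P_\tau-D_\tau\le(P^*_\tau-D_\tau)+(G_\tau-D_\tau)$, and (1) gives the claim. □

For the other retailers, merging lots may lengthen a queue. We avoid this by merging only into a lot that lies inside a single shipment of $\pi^*$.

**Lemma 4.** *For a retailer in $I_J\cup I_X$ and any $R$,*

$$f(R)\le g(R)+2\mathcal K(\pi^*)+\sum_\tau h_\tau\min\{C,P^*_\tau-D_\tau\}.$$

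*Proof.* Assume that $g(R)$ is finite. Take a plan $\pi$ attaining it in which every unit shipped in period $s$ is released in $s^-$. The lot released in $\rho$ then has size $q\le C(\rho^+-\rho)$. It contributes at least $\varphi(q)=\sum_{k\ge1}(q-kC)^+$ to $\sum_t(P_t-Q_t)$.

Consider each shipment $S$ of $\pi^*$, and let $\sigma$ be the earliest due date of its units. Let $a_1<\dots<a_m$ be the release periods of the lots of $\pi$ that meet $S$. Note that $a_1\le\sigma$. If $m\le2$, change nothing. Otherwise put

$$j=\min\{m-1,\ |\{l:a_l\le\sigma\}|\}.$$

Within $S$, release in $a_j$ the units of the first $j$ lots, and release in $a_{j+1}$ all the others. Release periods remain nondecreasing in $x$. The new lots have three properties.

*(a) They are on time.* A postponed unit is released in $a_j\le\sigma$.

*(b) The quantity released by $\tau$ grows by at most $\min\{C,P^*_\tau-D_\tau\}$.* A unit is advanced only if $j<m-1$, and it is then released in $a_{j+1}>\sigma$. So a unit that is newly released by $\tau$ is due after $\tau$ and lies in a shipment of $\pi^*$ with $\sigma\le\tau$. At most one shipment with $\sigma\le\tau$ contains units due after $\tau$. Its size is at most $C$, and $\pi^*$ has released it by $\tau$.

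*(c) A lot that gains units has final size at most $C$.* Its index $l$ satisfies $1<l<m$, so it lies inside $S$ both before and after the change.

Ship the new lots by Lemma 1, with $A$ the cumulative released quantity. By (c), each lot leaves at full rate before the next period of $R$, and its contribution $\varphi$ has not increased. In class $I_X$, all lots still have size at most $C$ and leave at once. Together with (b), this bounds the holding cost.

Finally, each shipment of $\pi^*$ meets at most two new lots. Since $\bar p$ is subadditive and $p$ is nondecreasing, the procurement cost is at most $2\mathcal K(\pi^*)$. □

### 3.3. Choosing the warehouse orders

For weights $w_t\ge0$ and $\theta$ uniform in $[0,1)$, the *sample* of $w$ is the integer sequence $\xi$ with $\xi(0,t]=\lfloor w(0,t]+\theta\rfloor$. It satisfies $\mathbb E\xi_t=w_t$ and $\xi_t\le\lceil w_t\rceil$. Moreover,

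$$\xi(\tau,t]=\lfloor w(\tau,t]+\theta_\tau\rfloor,\tag{2}$$

where $\theta_\tau$, the fractional part of $w(0,\tau]+\theta$, is again uniform. There are at most $T+1$ outcomes, and each has positive probability. When all weights are at most 1, we view $\xi$ as a set of periods.

Let $R_0$ be the sample of $y$. If a unit due in $t>\tau$ is released in period $r^*$ by $\pi^*$, then

$$\Pr(\tau^+>t)=(1-y(\tau,t])^+\le\Pr(r^*\le\tau).\tag{3}$$

Integrating over the units gives $\mathbb E(G_\tau-D_\tau)\le\mathbb E(P^*_\tau-D_\tau)$, and in particular $G_0=0$. Lemma 3 then implies

$$\mathbb E f_i(R_0)\le2\mathscr C_i\qquad\text{for } i\in I_W.\tag{4}$$

The main technical result concerns the other two classes.

**Lemma 5.** *For a retailer in $I_J\cup I_X$, we have $\mathbb E\,g(R_0)\le2\mathcal E-\mathcal M+\frac72\mathcal W$.*

The proof is in Appendix B. In each layer, we give every job a shipping window that keeps the stock within the budget $2\mathcal E-\mathcal M$. We then count the jobs that must wait more than $x$ periods at the warehouse. This count is convex in $x$, and Hall's theorem bounds it at $x=0,5,8,11,\dots$

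The factor $7/2$ is too large, but $R_0$ uses only half of the budget $2K^0(y)$. We spend the other half greedily. Let $\Gamma(R)=\sum_{i\in I_J\cup I_X}g_i(R)$ and $\gamma_t(R)=\Gamma(R)-\Gamma(R\cup\{t\})$.

> **Augmentation.** Start from $R=R_0$. While some period satisfies $\gamma_t(R)>K^0_t$, add to $R$ such a period that maximizes $\gamma_t(R)/K^0_t$. The ratio is infinite if $K^0_t=0$. Call the result $R_1$.

If $K^0(y)=0$, the set $\{t:y_t>0\}$ is free and supports all the plans $\pi^*_i$, so it is optimal. We assume below that $K^0(y)>0$.

**Lemma 6.** *With $\Gamma^*=\sum_{i\in I_J\cup I_X}(\mathcal E_i+\mathcal W_i)$,*

$$K^0(R_1)+\Gamma(R_1)\le K^0(R_0)+K^0(y)+\Big(1-\frac1e\Big)\Gamma^*+\frac1e\,\Gamma(R_0).$$

The proof is in Appendix C.

### 3.4. Performance guarantee

The algorithm computes $y$ and augments each of the at most $T+1$ possible sets $R_0$. It returns the set $R_1$ that minimizes $K^0(R_1)+\sum_if_i(R_1)$, together with optimal plans supported by it. By Lemma 2, it runs in polynomial time.

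**Theorem 1.** *Consider the OWMR problem of §2, with stationary capacities and stationary concave procurement costs at the retailers, all of which lie in $I_W\cup I_J\cup I_X$. The algorithm returns a policy of cost at most $2\mathscr C^{LP}\le2\mathscr C^*$.*

*Proof.* It suffices to bound the expected cost over $\theta$. Apply Lemma 4 to $R_1$ and average over $\pi^*$. Then apply Lemmas 6 and 5. The warehouse is charged $\mathbb EK^0(R_0)+K^0(y)=2K^0(y)$. A retailer in $I_J\cup I_X$ is charged at most

$$2\,\mathbb E\mathcal K(\pi^*)+\mathcal M+\Big(1-\frac1e\Big)(\mathcal E+\mathcal W)+\frac1e\Big(2\mathcal E-\mathcal M+\frac72\mathcal W\Big),$$

which equals

$$2\,\mathbb E\mathcal K(\pi^*)+\Big(\mathcal E+\mathcal M+\frac{\mathcal E-\mathcal M}{e}\Big)+\Big(1+\frac5{2e}\Big)\mathcal W.$$

This is at most $2\mathscr C_i$, because $\mathcal M\le\mathcal E$ and $5<2e$. For a retailer in $I_W$, use $f_i(R_1)\le f_i(R_0)$ and (4). □

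### 3.5. A bad example

In class $I_J$, a period of waiting costs the same amount $\delta$ whenever it occurs. Without this assumption, no constant guarantee can be proved against our lower bound.

**Proposition 1.** *If $h^0_t$ may vary arbitrarily, there are instances with $K^0_t=1$ for all $t$, and with no procurement or holding costs at the retailers, such that $\mathscr C^*/\mathscr C^{LP}\ge(\frac13-o(1))\log_2\log_2T$.*

*Proof.* Let $k\ge2$ and $N=2^k-1$. Identify the retailers $1,\dots,N$ with the nonzero vectors of $\mathbb F_2^k$. For each nonzero vector $v$, put $S_v=\{i:\langle i,v\rangle=1\}$. Each retailer lies in $2^{k-1}$ of these sets, and no $k-1$ of them cover all retailers. Define

$$m_i=(2k)^i,\qquad\eta_1=1,\qquad\eta_{i+1}=kNm_i^2\eta_i,\qquad C^i=k/\eta_{i+1}.$$

The horizon has one segment for each $v$. For each $i\in S_v$, in increasing order, the segment contains $m_i$ periods with $h^0_t=\eta_i$. It ends with one period with $h^0_t=\eta_{N+1}$. Retailer $i$ demands $m_iC^i$ in period $T$. Smoothing changes no cost, since retailers store goods for free.

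Set $y_t=2^{1-k}$ in the first period of each segment, and $y_t=0$ elsewhere. Retailer $i$ draws a uniform $v$ with $i\in S_v$. It releases everything at the start of that segment and receives $C^i$ in each of the first $m_i$ periods. This costs at most $m_i^2C^i\eta_i=1/N$. Hence $\mathscr C^{LP}<3$.

Now take a policy with fewer than $k$ warehouse orders. Some retailer $i$ lies in none of the sets whose segments contain an order. From each order, at most $1+\sum_{j<i}m_j\le m_i/k$ shipping periods can be reached without paying a rate of at least $\eta_{i+1}$. So at least $m_iC^i/k\ge C^i$ units pay such a rate, at a cost of at least $k$. Hence $\mathscr C^*\ge k$.

Finally, $T\le2N(2k)^N$ gives $k\ge(1-o(1))\log_2\log_2T$. □

## 4. A better guarantee for fixed ordering costs

We now assume that $I_J=\emptyset$ and that every retailer pays a fixed ordering cost. We complement $R_0$ with a denser set, namely the sample $R_2$ of the weights $\min\{1,3y_t\}$.

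Call period $t$ *heavy* if $y_t\ge1/3$, and *light* otherwise. Heavy periods always belong to $R_2$, and they do not affect the fractional parts in (2). Hence, in an interval that contains no light period of $R_2$, the light periods have total weight $y$ less than $1/3$. In particular, an interval disjoint from $R_2$ has weight less than $1/3$.

**Lemma 7.** *For every outcome of $R_2$ and every retailer $i\in I_W\cup I_X$ with a fixed ordering cost, $f_i(R_2)\le\frac32\mathscr C_i$.*

*Proof.* Fix $R_2$. Let $z_t$ be the probability that $\pi^*$ ships in period $t$. We shall choose weights $w$ with $\sum_tw_t\le\frac32\sum_tz_t$. Let $\xi$ be an independent sample of $w$, viewed as a number of trucks of size $C$ in each period, and put

$$I_\tau=\max_{t\ge\tau}\{D_t-D_\tau-C\,\xi(\tau,t]\}.$$

We have $I_T=0$ and $I_{\tau-1}=(d_\tau+I_\tau-C\xi_\tau)^+$. So the sequence $A=D+I$ has increments in $[0,C\xi_t]$. We use the following fact.

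> $(\ast)$ Fix $\tau$. Suppose that each layer has a number $b\ge0$ with $w(\tau,t]\ge n_t-n_\tau-b$ for all $t\ge\tau$. Then $\mathbb EI_\tau\le\int_0^Cb\,d\beta$.

Indeed, (2) gives $n_t-n_\tau-\xi(\tau,t]\le\lceil b-\theta_\tau\rceil$ for all $t$, and the right side has mean $b$. It remains to integrate over the layers.

In a fixed layer, write $m=n_t-n_\tau$. Let $\Delta$ be the expected number of jobs due after $\tau$ that $\pi^*$ ships by $\tau$. Then $\int\Delta\,d\beta=\mathbb E(Q^*_\tau-D_\tau)$. Jobs use distinct shipping periods, so every $F\subseteq(\tau,t]$ satisfies

$$\sum_{s\in(\tau,t]\setminus F}z_s\ge m-|F|-\Delta.\tag{5}$$

*Class $I_X$.* Here $z\le y$. For heavy $t$, put $w_t=\min\{1,\frac32z_t\}$. Each light period $s$ contributes $\frac32z_s$ to the first light period of $R_2$ at or after $s$, if there is one. A light period of $R_2$ receives at most $\frac32(\frac13+\frac13)=1$. So $\xi_t\le1$, and trucks appear only in $R_2$.

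Let $F$ be the set of heavy periods in $(\tau,t]$ with $w_s=1$. If $m\le|F|$, then $w(\tau,t]\ge m$. Otherwise, note that less than $1/3$ of the light $z$-mass of $(\tau,t]$ is moved beyond $t$ or lost. By (5),

$$w(\tau,t]\ge|F|+\tfrac32\big(m-|F|-\Delta-\tfrac13\big)\ge m-\tfrac32\Delta.$$

Thus $(\ast)$ gives

$$\mathbb EI_\tau\le\tfrac32\,\mathbb E(Q^*_\tau-D_\tau),\tag{6}$$

and in particular $I_0=0$. The plan $P=Q=A$ is supported by $R_2$ and has at most $\sum_t\xi_t$ shipments. Its expected cost is at most $\frac32\mathscr C_i$.

*Class $I_W$.* For $\rho\in R_2\cup\{T+1\}$, call the periods strictly between $(\rho-1)^-$ and $\rho$ the *gap* before $\rho$. Let $\zeta_\rho$ be its $z$-mass. Move the last $\min\{1/3,\zeta_\rho\}$ of this mass to $\rho$, discarding what reaches $T+1$. Let $w$ be $3/2$ times the resulting mass.

At most $1/3$ is moved across any point in time. By (5), for $m\ge1$ we get $w(\tau,t]\ge\frac32(m-\Delta-\frac13)\ge m-\frac32\Delta$. So (6) holds again. Lemma 1 gives $Q\le A$ with at most $\sum_t\xi_t$ shipments. We release $P_\sigma=A_{\sigma^+-1}$, and we claim that

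$$\mathbb E(P_\sigma-D_\sigma)\le\tfrac32\,\mathbb E(P^*_\sigma-D_\sigma).\tag{7}$$

Put $\tau=\sigma^+-1$, so that $P_\sigma=G_\sigma+I_\tau$. Let $\mathcal A$ be the event that $\pi^*$ releases nothing in $(\sigma,\tau]$. Its probability is at least $2/3$, and it implies $P^*_\sigma\ge G_\sigma$. Hence

$$G_\sigma-D_\sigma\le\tfrac32\,\mathbb E(\min\{P^*_\sigma,G_\sigma\}-D_\sigma).$$

To obtain (7), it remains to prove $\mathbb EI_\tau\le\frac32\mathbb E(P^*_\sigma-G_\sigma)^+$. This is trivial for $\tau=T$, so let $\rho=\tau+1\in R_2$.

In a layer, let $\Delta'$ be the expected number of jobs due after $\tau$ that $\pi^*$ releases by $\sigma$. Then $\int\Delta'd\beta=\mathbb E(P^*_\sigma-G_\sigma)^+$. For $m\ge1$,

$$\tfrac23\,w(\tau,t]\ge z(\tau,t]+\min\{\tfrac13,\zeta_\rho\}-\tfrac13.$$

There are two cases.

- If $\zeta_\rho\ge1/3$, the right side is $z(\tau,t]$. On $\mathcal A$, a job that is not released by $\sigma$ is shipped after $\tau$. So $z(\tau,t]\ge\frac23m-\Delta'$.
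- If $\zeta_\rho<1/3$, the right side is at least $z(\sigma,t]-\frac13\ge m-\Delta'-\frac13\ge\frac23m-\Delta'$.

In both cases $(\ast)$ applies with $b=\frac32\Delta'$, which proves (7). Taking $\sigma=0$ shows that $P_0=0$, so $(P,Q)$ is a plan supported by $R_2$. By (1), (6) and (7), its expected cost is at most $\frac32\mathscr C_i$. □

**Theorem 2.** *Suppose that every retailer lies in $I_W\cup I_X$ and has a stationary capacity and a stationary fixed ordering cost. The best of the at most $2T+2$ possible sets $R_0$ and $R_2$ gives a policy of cost at most $1.8\,\mathscr C^{LP}\le1.8\,\mathscr C^*$.*

*Proof.* By (4) and Lemmas 4 and 5, the expected cost of $R_0$ is at most $K^0(y)+2\sum_i\mathscr C_i$. By Lemma 7, that of $R_2$ is at most $3K^0(y)+\frac32\sum_i\mathscr C_i$. Averaging these bounds with weights $3/5$ and $2/5$ gives $1.8\,\mathscr C^{LP}$. □

## 5. Perspectives

Stationary order capacities at the retailers do not prevent a constant guarantee, even when they force goods to queue at the warehouse. We do not know whether the factor 2 can be lowered for class $I_J$, or whether it can be reached without linear programming. Proposition 1 concerns our relaxation and is not a hardness result. The approximability of capacitated $J$-retailers under arbitrary time-varying holding rates is therefore left open. We have not addressed a capacity at the warehouse.

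## Appendix A: Proof of Lemma 2, §3.1

Fix a retailer and a set $R$. Since $h^0_t\ge0$, a shipment in period $s$ may be assumed to be released in $s^-$. What remains is a single-item lot-sizing problem with concave costs, with capacity $C$ in the periods where shipping is possible.

An optimum is attained at an extreme point. Between two consecutive periods with zero retailer stock, an extreme point has at most one shipment strictly between 0 and $C$ (Florian and Klein 1971). Otherwise a small quantity could be exchanged between two such shipments in either direction. Hence some optimal plan has all its values $Q_t$ in

$$\mathcal Q=\{D_u+jC:\ 0\le u\le T,\ |j|\le T\}.$$

Build a network with nodes $(t,r,q)$, where $0\le r\le t\le T$ and $q\in\mathcal Q\cap[D_t,D_T]$. The coordinate $r$ records the last warehouse order used. There is an arc from $(t-1,r,q)$ to $(t,r',q')$ if $r'\in\{r,t\}$ and $0\le q'-q\le C$. We also require $q'=q$ if $r'=0$, or if the retailer lies in $I_X$ and $r'\ne t$. The length of the arc is

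$$p(q'-q)+(q'-q)\sum_{u=r'}^{t-1}h^0_u+h_t(q'-D_t),$$

where the middle term is zero if $q'=q$.

A path from $(0,0,0)$ to a node $(T,\cdot,D_T)$ describes a plan whose cost is the length of the path. This plan releases goods in period $t$ only if the path visits a node $(t,t,\cdot)$. Deleting these nodes for $t\ge1$ outside $R$ and computing a shortest path gives $f(R)$. Taking $p=0$ gives $g(R)$.

Now send one unit of flow through the network of each retailer. For each $t\ge1$, constrain the flow of each retailer through the nodes $(t,t,\cdot)$ to be at most $y_t$, where $0\le y_t\le1$. Minimize $K^0(y)$ plus the total cost of the flows. This linear program has polynomial size, and its value $\mathscr C^{LP}$ is at most $\mathscr C^*$. A path decomposition of each flow gives the random plan $\pi^*_i$. □

## Appendix B: Proof of Lemma 5, §3.3

Fix a layer with $n$ jobs, and let $(r^*_k,s^*_k)$ be the schedule induced by $\pi^*$. Put

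$$m_\tau=\mathbb E|\{k:r^*_k\le\tau\}|,\qquad\lambda_L=\mathbb E|\{k:s^*_k-r^*_k>L\}|.$$

The expected total wait of the jobs at the warehouse is $\sum_{L\ge0}\lambda_L$. For the sample $R_0$, define

$$B_\tau=\lceil m_\tau-\theta_\tau\rceil,\qquad U_\tau=\max\{B_\tau,\ n_{\tau^+-1}\}.$$

We have $B_\tau\ge n_\tau$, $\mathbb EB_\tau=m_\tau$ and $U_0=0$. We shall build a schedule that releases at most $U_\tau$ jobs by each period $\tau$ and has expected total wait at most $\frac72\sum_L\lambda_L$.

**Step 1: The stock.** Let $k_0=n_\tau+1$ be the first job due after $\tau$. If $t_{k_0}<\tau^+$, then (2) and (3) give

$$\theta_\tau<1-y(\tau,t_{k_0}]\le\Pr(r^*_{k_0}\le\tau)\le m_\tau-n_\tau,$$

and so $B_\tau\ge n_\tau+1$. Therefore, in all cases,

$$U_\tau-n_\tau\le B_\tau-n_\tau+|\{k>k_0:t_k<\tau^+\}|.$$

Applying (3) to the jobs $k>k_0$, we get

$$\mathbb E(U_\tau-n_\tau)\le2(m_\tau-n_\tau)-\Pr(r^*_{k_0}\le\tau).$$

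If no job is due after $\tau$, this holds with the last term taken as zero.

Over all layers, the jobs $k_0$ are exactly the units in $(D_\tau,D_\tau+C]$. So the last term integrates to $\mathbb E\min\{C,P^*_\tau-D_\tau\}$. Hence releasing at most $U_\tau$ jobs by $\tau$ in every layer ensures that

$$\mathbb E\sum_\tau h_\tau(P_\tau-D_\tau)\le2\mathcal E-\mathcal M.\tag{8}$$

**Step 2: Windows.** Fix $\theta$. Let $\tau_k$ be the last $\tau$ with $U_\tau<k$, and put $\alpha_k=\tau_k^+$. Since $n_{\alpha_k-1}<k$, we have $\alpha_k\le t_k$, and so $\alpha_k\in R_0$. The sequence $\alpha_k$ is nondecreasing. The *window* of job $k$ is $[\alpha_k,t_k]$.

Ship the jobs in distinct periods of their windows, and release a job shipped in $s$ in period $s^-$. If job $k$ is released by $\tau$, then $\tau>\tau_k$, so $k\le U_\tau$. Every such matching thus meets the bound on releases. One exists, since job $k$ can be shipped in $t_k$.

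Call $\ell(s)=s-s^-$ the *lag* of period $s$. For an integer $x\ge0$, let $\operatorname{def}(x)$ be the number of jobs left out by a maximum matching into the periods of lag at most $x$.

Admit the periods in order of increasing lag, and grow the matching along augmenting paths. A matched period stays matched. In the final matching, exactly $\operatorname{def}(x)$ jobs therefore wait more than $x$ periods. Its total wait is $\sum_{x\ge0}\operatorname{def}(x)$.

For an interval $J$, let $\nu(J)$ be the number of windows contained in $J$. Let $c_x(J)$ be the number of its periods of lag at most $x$. The deficiency form of Hall's theorem gives

$$\operatorname{def}(x)=\max\sum_J\big(\nu(J)-c_x(J)\big),\tag{9}$$

where the maximum is over families of disjoint intervals, each starting in a period of $R_0$. For such an interval, $c_x(J)$ is a sum of terms of the form $\min\{\text{length},x+1\}$. It is concave in $x$, so $\operatorname{def}(x)$ is convex in $x$.

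Choose a maximizing family with the fewest intervals and, subject to this, the least total length. Each of its intervals $J=[a,b]$ has $\nu(J)>c_x(J)\ge1$. The family has three further properties.

1. We have $a=\alpha_k$, where $k$ is the first job whose window lies in $J$. Otherwise $J$ could be shortened on the left.
2. We have $\ell(b)>x$. Otherwise, deleting $b$ would remove one available period and at most one window.
3. A period of $R_0$ lies strictly between any two consecutive intervals. Otherwise, by property 2, all periods between them have lag greater than $x$, and the two could be merged.

Associate with $J$ the period $\tau=\tau_k$ given by property 1, so that $\tau^+=a$. By property 3, the intervals $(\tau,b]$ are pairwise disjoint. Since $B_\tau\le k-1$,

$$\nu(J)\le n_b-B_\tau.\tag{10}$$

**Step 3: We have $\mathbb E\operatorname{def}(0)\le\lambda_0$.** Put

$$V_t=B_t-|R_0\cap[1,t]|=\lceil m_t-y(0,t]-\theta\rceil.$$

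By (10) and $n_b\le B_b$, we have $\nu(J)-c_0(J)\le V_b-V_\tau$. Thus $\operatorname{def}(0)\le\sum_t(V_t-V_{t-1})^+$. The quantity $\lceil u-\theta\rceil$ is monotone in $u$ and has mean $u$, so

$$\mathbb E(V_t-V_{t-1})^+=(m_t-m_{t-1}-y_t)^+.$$

In $\pi^*$, at most one job is both released and shipped in period $t$, and this happens with probability at most $y_t$. The right side is therefore at most $\mathbb E|\{k:r^*_k=t<s^*_k\}|$. Summing over $t$ proves the claim.

**Step 4: We have $\operatorname{def}(3L+2)\le\lambda_L$ for every $\theta$ and every $L\ge0$.** Let $x=3L+2$. In this step, expectations are over $\pi^*$ only. By (10), and since $B_\tau\ge m_\tau-\theta_\tau$ and $n_b\le m_b$,

$$\nu(J)\le\theta_\tau+\mathbb E|\{k:r^*_k\in(\tau,b]\}|.\tag{11}$$

The periods of $J$ with lag at most $x$ form $\kappa\ge1$ maximal runs. By property 2, each run has the form $[u,v+x]$, where $u\le v$ are its first and last periods in $R_0$. Hence

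$$c_x(J)=\sum_{\text{runs}}(v-u)+3\kappa(L+1).$$

Call job $k$ *fast* if $s^*_k-r^*_k\le L$. The fast jobs released in $[u,v]$ are shipped in distinct periods of $[u,v+L]$. So there are at most $v-u+L+1$ of them.

The rest of $(\tau,b]$ consists of $(\tau,a-1]$ and $\kappa$ further intervals, all disjoint from $R_0$. By (2), the first has weight $y$ less than $1-\theta_\tau$, and each of the others has weight less than 1. A period $r$ is a release period of $\pi^*$ with probability at most $y_r$, and it then accounts for at most $L+1$ fast jobs.

It follows that $\theta_\tau$ plus the expected number of fast jobs in (11) is at most

$$\theta_\tau+(1-\theta_\tau)(L+1)+\sum_{\text{runs}}(v-u)+2\kappa(L+1)\le c_x(J).$$

Thus $\nu(J)-c_x(J)$ is at most the expected number of jobs released in $(\tau,b]$ that are not fast. These intervals are disjoint, so (9) gives the claim.

**Step 5: Summation.** The function $\Phi(x)=\mathbb E\operatorname{def}(x)$ is convex. It satisfies $\Phi(0)\le\lambda_0$ and $\Phi(3L+2)\le\lambda_L$. Linear interpolation gives

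$$\sum_{x=0}^4\Phi(x)\le3\lambda_0+2\lambda_1,\qquad\sum_{x=3L+2}^{3L+4}\Phi(x)\le2\lambda_L+\lambda_{L+1}\quad(L\ge1).$$

Since $\lambda_1\le\lambda_0$,

$$\sum_{x\ge0}\Phi(x)\le3\lambda_0+4\lambda_1+3\sum_{L\ge2}\lambda_L\le\frac72\sum_{L\ge0}\lambda_L.$$

In class $I_J$, integrating over the layers bounds the expected value of $\delta\sum_t(P_t-Q_t)$ by $\frac72\mathcal W$. In class $I_X$ we have $\lambda_0=0$. Then no job waits, for any outcome of $R_0$, and the plan is cross-docked. Together with (1) and (8), this proves the lemma. □

## Appendix C: Proof of Lemma 6, §3.3

We first check that $g$ is supermodular for a retailer in $I_J\cup I_X$. This property of transportation problems is classical (Nemhauser et al. 1978), and the argument here is short.

The value $g(R)$ is the integral over the layers of the least cost of a schedule. Up to an additive constant, a schedule pays for each shipping period $s$ the price

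$$\min_{r\in R,\ r\le s}\Big\{\delta(s-r)-\sum_{u<r}h_u\Big\}.$$

In class $I_X$, only $r=s$ is allowed and the first term is absent.

The sets of periods that can be matched to the $n$ jobs form a transversal matroid. By the matroid greedy algorithm, the least cost is a constant plus

$$\int_{-\sum_uh_u}^{\infty}\big(n-\operatorname{rank}\{s:\text{the price of }s\text{ is at most }\mu\}\big)\,d\mu.$$

For fixed $\mu$, the set in braces is a union over $r\in R$ of sets that depend only on $r$. Its rank is therefore nondecreasing and submodular in $R$. So $g$ is nonincreasing, and it is supermodular on the sets containing $R_0$, where it is finite by Lemma 5.

Let $R\supseteq R_0$, and let $R^*$ be the set of release periods of $\pi^*$. Then

$$g(R)-\mathcal H(\pi^*)\le g(R)-g(R\cup R^*)\le\sum_{t\in R^*}\big(g(R)-g(R\cup\{t\})\big).$$

Taking expectations and summing over the retailers gives

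$$\varepsilon(R):=\Gamma(R)-\Gamma^*\le\sum_ty_t\gamma_t(R).\tag{12}$$

Write $K=K^0(y)$. Define $\psi(u)=u$ for $u\le K$, and $\psi(u)=K+K\ln(u/K)$ for $u>K$. This function is concave and differentiable.

Suppose that the augmentation adds period $t$ to $R$. By (12) and the choice of $t$, the ratio $\gamma_t(R)/K^0_t$ is at least $\max\{1,\varepsilon(R)/K\}$. Hence

$$K^0_t\le\gamma_t(R)\,\psi'(\varepsilon(R))\le\psi(\varepsilon(R))-\psi(\varepsilon(R\cup\{t\})).$$

So $K^0(R)+\psi(\varepsilon(R))$ never increases. At termination, $\gamma_t(R_1)\le K^0_t$ for all $t$, and (12) gives $\varepsilon(R_1)\le K$. The tangent to $\psi$ at $eK$ shows that $\psi(u)\le K+u/e$ for all $u$. Therefore

$$K^0(R_1)+\varepsilon(R_1)\le K^0(R_0)+\psi(\varepsilon(R_0))\le K^0(R_0)+K+\varepsilon(R_0)/e,$$

which is the statement of the lemma. □
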